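# An Exact Condition for Stochastic Equicontinuity of Mixingale Classes

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hansen (1996) proved stochastic equicontinuity for Lipschitz parametric classes of $L^q$ mixingales when the mixingale numbers are summable and $q$ exceeds a multiple of the parameter dimension. For every $q\ge2$ and every dimension, under an $L^q$ moment bound on the Lipschitz constant, we replace these two requirements by the convergence of one explicit series. For Lipschitz exponents at most one the condition is exact: whenever the series diverges, some bounded, stationary, ergodic class with the given mixingale numbers fails to be stochastically equicontinuous. We apply the result to martingale difference, strong mixing, and near-epoch dependent arrays.

## 1 Introduction

Many limit theorems in econometrics rest on the stochastic equicontinuity of a sum of random functions. With time series data, it is convenient to check dependence for one or two parameter values at a time. The mixingale assumption is of this kind, and it covers martingale differences, mixing processes, and near-epoch dependent processes at once.

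Hansen (1996) proved stochastic equicontinuity under this assumption for functions that are Lipschitz of order $\lambda$ in a parameter $\theta\in\mathbb R^a$. His theorem requires summable $L^q$ mixingale numbers $\psi_m$ and the inequality $q>a/(\lambda\gamma)$, where $\gamma\le1$ is an exponent in the mixingale norms. With two moments it allows only a scalar parameter, however fast the dependence decays.

Most other results use more specific forms of dependence. Mixing is assumed by Andrews and Pollard (1994), Doukhan, Massart and Rio (1995), Ben Hariz (2005), Scholze and Steland (2025), and Dedecker, Kroll, Merlevède and Wendler (2026). Functions of independent innovations are studied by Hagemann (2014) and Phandoidaen and Richter (2022), and martingales by Nishiyama (2000).

For a single stationary mixingale, $\sum m^{-1/2}\psi_m<\infty$ is enough for a central limit theorem and for moment bounds; see Maxwell and Woodroofe (2000), Peligrad and Utev (2005), and Peligrad, Utev and Wu (2007). Dedecker (2015) studies the optimality of this condition. Cuny (2017) extends the theory to stationary sequences in 2-smooth Banach spaces, with dependence measured in the norm of the space. To our knowledge, the rate needed for equicontinuity under pointwise mixingale bounds has not been determined.

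This paper determines it. For example, let $q=2$ and $\lambda=\gamma=1$. Under Hansen's remaining assumptions, equicontinuity holds for all classes with mixingale numbers $\psi_m$ if and only if

$$
\sum_m\frac{\psi_m}{\sqrt m}<\infty\ \ (a=1),\qquad \sum_m\frac{\psi_m\sqrt{\log(e/\psi_m)}}{\sqrt m}<\infty\ \ (a=2),\qquad \sum_m\frac{\psi_m^{2/a}}{\sqrt m}<\infty\ \ (a\ge3).
$$

In Hansen's range $q>a/(\lambda\gamma)$, sufficiency is what the scalar theory suggests. The main contributions are sufficiency in the remaining range and a lower bound, for $\lambda\le1$, that matches the upper bound at every sample size.

The upper bound combines a dyadic martingale decomposition, in the spirit of McLeish (1975) and Peligrad and Utev (2005), with the $\ell^u$ martingale inequality of Pinelis (1994). Zhang and Wu (2017) also use that inequality for high-dimensional time series. Here $u$ is chosen separately for each lag and each level of the chain, so as to interpolate between the mixingale and Lipschitz bounds. The lower bound places long memory in small neighborhoods of a random parameter value.

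Section 2 states the theory, Section 3 applies it, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main Theory

### 2.1 Function Class and Stochastic Equicontinuity

Let $\{X_{ni}:1\le i\le n\}$ be an array of random elements. For each $n$, let $\{\mathcal F_{nj}:j\in\mathbb Z\}$ be a filtration, and write $E_j=E(\cdot\mid\mathcal F_{nj})$. Let $\Theta\subset\mathbb R^a$ be bounded, and let $F=\{f_\theta:\theta\in\Theta\}$ be a class of measurable real functions such that, for some $\lambda>0$,

$$
|f_\theta(x)-f_{\theta'}(x)|\le b(x)|\theta-\theta'|^\lambda. \tag{1}
$$

All $f_\theta(X_{ni})$ and $b(X_{ni})$ are assumed integrable. The empirical process and its oscillation are

$$
\nu_ng=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_{ni})-Eg(X_{ni})\big),\qquad \Delta_n(\delta)=\sup_{|\theta-\theta'|\le\delta}|\nu_nf_\theta-\nu_nf_{\theta'}|.
$$

Put $\Delta_n=\Delta_n(\infty)$. The paths $\theta\mapsto\nu_nf_\theta$ are continuous, so the suprema below are measurable. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

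**Condition 1** (Stochastic equicontinuity in $L^r$ for the seminorm $\rho$)

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \Big\|\sup_{f,f'\in F,\ \rho(f-f')<\delta}|\nu_nf-\nu_nf'|\Big\|_r=0. \tag{2}
$$

We use Hansen's seminorms, defined for $s,\beta\ge1$ by

$$
\rho_s(g,\beta)=\limsup_{n\to\infty}\Big(\frac1n\sum_{i=1}^n\|g(X_{ni})\|_s^\beta\Big)^{1/\beta}. \tag{3}
$$

### 2.2 $L^q$ Mixingale Classes

**Definition 1** A function $g$ has *$L^q$ mixingale bounds* $c_{ni}\phi_m$ if, for all $n$, $i\le n$ and $m\ge0$,

$$
\|E_{i-m}g(X_{ni})-Eg(X_{ni})\|_q\le c_{ni}\phi_m,\qquad \|g(X_{ni})-E_{i+m}g(X_{ni})\|_q\le c_{ni}\phi_{m+1}. \tag{4}
$$

Throughout, $1=\psi_0\ge\psi_1\ge\dots\ge0$. This normalization loses nothing. Increasing $m$ cannot increase the first norm in (4), and can at most double the second. Hence any $\psi_m$ may be replaced by $\min(1,\psi_1,\dots,\psi_m)$ at the cost of a constant factor in $c_{ni}$.

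**Assumption 1** For some $1\le q<\infty$, some $0\le\mu\le\lambda$, and finite constants $c_{ni}$, every difference $f_\theta-f_{\theta'}$ has $L^q$ mixingale bounds $c_{ni}|\theta-\theta'|^\mu\psi_m$.

Hansen assumes the bounds $\|g(X_{ni})\|_s^\gamma\psi_m$ for linear combinations $g$ of two elements of $F$. By (1), these give Assumption 1 with $\mu=\lambda\gamma$ and $c_{ni}=\|b(X_{ni})\|_s^\gamma$. For $\gamma<1$ his bounds should be imposed only on differences, which is all his proof uses; imposing them on all multiples of $g$ would force $g(X_{ni})$ to be constant.

Define

$$
\kappa=\frac{\lambda}{\lambda-\mu+a/q}. \tag{5}
$$

Then $\kappa-1$ has the sign of $q\mu-a$. Set $\omega(0)=0$ and, for $0<x\le1$,

$$
\omega(x)=\begin{cases}
x&\text{if }q\mu>a,\\
x\log^{1-1/q}(e/x)&\text{if }q\mu=a\text{ and }\lambda=\mu=1,\\
x\log(e/x)&\text{if }q\mu=a\text{ otherwise},\\
x^\kappa&\text{if }q\mu<a.
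\end{cases} \tag{6}
$$

The function $\omega$ is nondecreasing and $\omega(x)\ge x$. Put

$$
\Lambda_n=\sum_{m=0}^n\frac{\omega(\psi_m)}{\sqrt{m+1}},\qquad \bar c_n=\Big(\frac1n\sum_{i=1}^nc_{ni}^2\Big)^{1/2}. \tag{7}
$$

**Assumption 2** One of the following holds.

1. $r=q\ge2$ and $q\mu>a$.
2. $r=q\ge2$ and $\|b(X_{ni})\|_q\le c_{ni}$.
3. $q\mu<a$, $r\ge2$, and $\|b(X_{ni})\|_p\le c_{ni}$ for some $p\in[1,\infty]$ with $\kappa/q+(1-\kappa)/p<1/r$.

Part 1 is Hansen's range. Part 2 allows every dimension. Part 3 admits some classes with $q<2$, including $L^1$ mixingales in the sense of Andrews (1988), and some whose Lipschitz constant has infinite variance.

### 2.3 Results

The letter $K$ denotes a finite positive constant that may change from line to line. In this section it depends only on $a,\lambda,\mu,p,q,r$ and the diameter of $\Theta$. We begin with a maximal inequality for finitely many functions.

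**Lemma 1** *Let $1\le q<\infty$, $1\le p\le\infty$ and $2\le r<\infty$, and suppose that*

$$
\mathcal T=\{t\in(0,1]:\ t/q+(1-t)/p\le1/r\}
$$

*is nonempty. Put $h(x)=\inf_{t\in\mathcal T}t^{-1/2}x^t$. Let $g_1,\dots,g_N$ have $L^q$ mixingale bounds $c_{ni}\phi_m$ with $\phi_m$ nonincreasing, and let $\|\max_l|g_l(X_{ni})|\|_p\le c_{ni}B$ for some $B>0$. Then*

$$
\Big\|\max_{l\le N}|\nu_ng_l|\Big\|_r\le K\bar c_nB\sum_{m=0}^n\frac{h(N^{1/q}\phi_m/B)}{\sqrt{m+1}}. \tag{8}
$$

*If $q\ge r$, then (8) holds with $h(x)=x$ without the assumption on $\max_l|g_l|$.*

When $p=q=r$, the choice $t=1/\max(1,\log x)$ gives $h(x)\le K\sqrt{\log(1+x^2)}$. The factor $N^{1/q}$, which causes the dimension restriction in Hansen's proof, thus enters only logarithmically at short lags. This leads to our main result.

**Theorem 1** *Under Assumptions 1 and 2, for every $n$,*

$$
\|\Delta_n\|_r\le K\bar c_n\Lambda_n. \tag{9}
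$$

*If in addition*

$$
\sum_{m=1}^\infty m^{-1/2}\omega(\psi_m)<\infty, \tag{10}
$$

*then there is a function $\varphi$ with $\varphi(\delta)\to0$ as $\delta\downarrow0$ such that $\|\Delta_n(\delta)\|_r\le\bar c_n\varphi(\delta)$ for all $n$ and $\delta$.*

In Hansen's formulation, the theorem reads as follows.

**Corollary 1** *Let $s\ge q\ge2$ and $1/2\le\gamma\le1$. Suppose that, for some constant $C$, every difference $g$ of two elements of $F$ has $L^q$ mixingale bounds $C\|g(X_{ni})\|_s^\gamma\psi_m$, and that $\rho_s(b,2\gamma)<\infty$. If $q\le a/(\lambda\gamma)$, suppose also that $\rho_q(b,2)<\infty$, which is automatic when $\gamma=1$. Then (10), with $\mu=\lambda\gamma$, implies Condition 1 with $r=q$ and $\rho=\rho_s(\cdot,2\gamma)$.*

Hansen's theorem is the special case in which $q>a/(\lambda\gamma)$ and $\sum\psi_m<\infty$. The next result shows that neither (9) nor (10) can be improved.

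**Theorem 2** *Let $1\le q<\infty$, $0<\lambda\le1$, $0\le\mu\le\lambda$ and $\Theta=[0,2]^a$. There is a constant $c>0$, depending only on $a,q,\lambda,\mu$, with the following property. For any $\{\psi_m\}$ and any weights $w_n\ge0$ with $\sum w_n\le1$, there are a strictly stationary, ergodic, adapted sequence $X_{ni}=X_i$ and a uniformly bounded class $F$ with $b=1$ such that Assumption 1 holds with $c_{ni}=1$ and*

$$
P(\Delta_n\ge c\,w_n\Lambda_n)\ge c\qquad\text{for every }n. \tag{11}
$$

*Moreover, for every $s\ge\max(q,2)$, each difference $g$ of two elements of $F$ has $L^q$ mixingale bounds $\|g(X_i)\|_s^{\mu/\lambda}\psi_m$. If $\mu=\lambda$, the same holds for each linear combination of two elements.*

Putting all the weight on one $n$ shows that $\Lambda_n$ is the exact worst-case order of $\|\Delta_n\|_r$ in Theorem 1.

If (10) fails, choose $n_1<n_2<\cdots$ with $\Lambda_{n_k}\ge4^k$, and put $w_{n_k}=2^{-k}$. Then $\Delta_n$ is not bounded in probability. On a cube, $\Delta_n$ is at most a multiple of $\Delta_n(\delta)$, so $\Delta_n(\delta)$ is not bounded in probability for any $\delta>0$. Since $b=1$, Condition 1 fails for every seminorm (3).

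Thus, for $\lambda\le1$, **(10) is necessary and sufficient for the conclusion of Corollary 1 to hold for all classes satisfying its other assumptions.** For $\psi_m=(m+1)^{-\beta}$, the criterion is

$$
\beta>\frac12\max\Big\{1,\ 1-\gamma+\frac a{\lambda q}\Big\}.
$$

When $p<2$, the moment inequality in part 3 of Assumption 2, taken with $r=2$, is also exact.

**Proposition 1** *Let $\lambda\le1$, $q\mu<a$, $1\le p<2$ and $\kappa/q+(1-\kappa)/p\ge1/2$. There is a row-wise i.i.d. array satisfying Assumption 1, with $\psi_m=0$ for $m\ge1$ and $\|b(X_{ni})\|_p\le c_{ni}\le K$, such that $\liminf_nP(\Delta_n(\delta)\ge1)>0$ for every $\delta>0$.*

## 3 Applications

### 3.1 Martingale Difference Arrays

If $\{f(X_{ni}),\mathcal F_{ni}\}$ is a martingale difference array for each $f\in F$, then Corollary 1 applies with $s=q$, $\gamma=1$ and $\psi_m=0$ for $m\ge1$.

**Theorem 3** *For such a class, $\rho_q(b,2)<\infty$ with $q\ge2$ implies Condition 1 with $r=q$ and $\rho=\rho_q(\cdot,2)$, for all $a$ and $\lambda$.*

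Dimension-free results of this kind are known; see Jain and Marcus (1975) for independent summands and Nishiyama (2000) for martingales. Theorem 3 shows that the mixingale theory now recovers this feature.

### 3.2 Mixing Arrays

Let $\mathcal F_{ni}=\sigma(X_{nj}:j\le i)$. Let $\alpha_m$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $n$, $i$, $A\in\mathcal F_{ni}$ and $A'\in\sigma(X_{nj}:j\ge i+m)$. McLeish (1975, Lemma 2.1) shows that

$$
\|E_iZ-EZ\|_q\le6\alpha_m^{1/q-1/s}\|Z\|_s\qquad(1\le q\le s) \tag{12}
$$

whenever $Z$ is measurable with respect to the latter $\sigma$-field. Corollary 1 with $\gamma=1$ therefore gives the following.

**Theorem 4** *Let $s>q\ge2$ and $\rho_s(b,2)<\infty$, and define $\omega$ with $\mu=\lambda$. If $\sum m^{-1/2}\omega(\alpha_m^{1/q-1/s})<\infty$, then Condition 1 holds with $r=q$ and $\rho=\rho_s(\cdot,2)$.*

For $a>2\lambda$, the choice $q=2$ gives the condition $\sum m^{-1/2}\alpha_m^{(\lambda/a)(1-2/s)}<\infty$. Any $s>2$ is allowed, whereas Hansen needs $s>a/\lambda$. Mixing is a stronger property than (4), so we do not claim that this rate is optimal among mixing arrays.

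### 3.3 Near-Epoch Dependent Arrays

Let $\{Y_{ni}:i\in\mathbb Z\}$ have strong mixing coefficients $\alpha_m$, and let $\mathcal F_{ni}=\sigma(Y_{nj}:j\le i)$.

**Assumption 3** For some $s>q\ge2$, $\sup_{n,i}\|b(X_{ni})\|_s<\infty$. There are finite nonincreasing numbers $\eta_m$ such that, for all $\theta,n,i$ and $m\ge0$,

$$
\big\|f_\theta(X_{ni})-E\big(f_\theta(X_{ni})\mid Y_{nj}:|j-i|\le m\big)\big\|_q\le\eta_m. \tag{13}
$$

**Theorem 5** *Suppose that Assumption 3 holds and that, for some $\tau\in(0,1]$ with $\tau<\lambda q/a$,*

$$
\sum_{m=1}^\infty m^{-1/2}\eta_m^{\lambda q/(\lambda q+a)}<\infty,\qquad \sum_{m=1}^\infty m^{-1/2}\alpha_m^{\tau(1/q-1/s)}<\infty. \tag{14}
$$

*Then Condition 1 holds with $r=q$ and $\rho=\rho_s(\cdot,1)$.*

*The power of $\eta_m$ cannot be increased when $\lambda\le1$: Condition 1 can fail with independent $Y_{ni}$, $b=1$, and $\eta_m=O(m^{-(\lambda q+a)/(2\lambda q)})$.*

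Hansen requires $\sum\alpha_m^{1/q-1/s}<\infty$ and $\sum\eta_m^{1-\gamma}<\infty$ for some $\gamma\in[1/2,1)$ with $\gamma>a/(\lambda q)$. These imply (14) with $\tau=1$. For $\lambda=1$, $q=4$ and $a=3$, his condition needs $\eta_m$ to decay faster than $m^{-4}$, while the threshold in Theorem 5 is $m^{-7/8}$. For the same $\lambda$ and $q$, his theorem does not apply when $a\ge4$.

## 4 Conclusion

For Lipschitz classes of mixingales, faster decay of dependence can substitute for higher moments, and the series (10) gives the exact trade-off. Its necessity is a worst-case statement, so additional structure may permit slower decay in a particular model. We have not treated discontinuous functions, and our upper bounds for $q<2$ are limited to part 3 of Assumption 2.

## 5 Appendix

#### Proof of Lemma 1.

Write $|\cdot|_u$ for the $\ell^u$ norm on $\mathbb R^N$. Pinelis (1994, Proposition 2.1 and Theorem 4.1) shows that, for $2\le u,r<\infty$ and martingale differences $\{D_j,\mathcal G_j\}$ in $\mathbb R^N$,

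$$
\Big\|\Big|\sum_jD_j\Big|_u\Big\|_r\le K\Big\{r\big\|\max_j|D_j|_u\big\|_r+\sqrt{ru}\,\Big\|\Big(\sum_jE(|D_j|_u^2\mid\mathcal G_{j-1})\Big)^{1/2}\Big\|_r\Big\},
$$

with $K$ absolute. The inequalities of Minkowski and Jensen then give, with $K$ depending only on $r$,

$$
\Big\|\Big|\sum_jD_j\Big|_u\Big\|_r\le K\sqrt u\,\Big(\sum_j\big\||D_j|_u\big\|_r^2\Big)^{1/2}. \tag{15}
$$

Let $\mathcal L_n=\{0,1,2,4,\dots,L^*\}$, where $L^*$ is the largest power of two not exceeding $n$. For nonincreasing $x_m\ge0$, grouping $m$ into $[L,2L)$ for the first inequality and into $(L/2,L]$ for the second gives

$$
\sum_{m=0}^n\frac{x_m}{\sqrt{m+1}}\le\sum_{L\in\mathcal L_n}\sqrt{L+1}\,x_L\le4\sum_{m=0}^n\frac{x_m}{\sqrt{m+1}}. \tag{16}
$$

Define operators

$$
\begin{aligned}
\Pi_i^0&=(E_i-E_{i-1}),\\
\Pi_i^L&=(E_{i-L}-E_{i-2L})+(E_{i+2L-1}-E_{i+L-1}),\qquad 0<L<L^*,\\
\Pi_i^{L^*}&=(E_{i-L^*})+(I-E_{i+L^*-1}).
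\end{aligned}
$$

Their sum over $L\in\mathcal L_n$ telescopes to the identity $I$. Hence $\nu_n=\sum_L\nu_n^L$, where

$$
\nu_n^Lg=n^{-1/2}\sum_{i=1}^n\Pi_i^L\big(g(X_{ni})-Eg(X_{ni})\big).
$$

Fix $L$ and one of the parenthesized terms in $\Pi_i^L$. Let $D_i$ be that term applied to the vector $(g_l(X_{ni})-Eg_l(X_{ni}))_{l\le N}$. By (4) applied to each coordinate, and by the conditional Jensen inequality,

$$
\big\||D_i|_q\big\|_q\le2c_{ni}N^{1/q}\phi_L,\qquad \big\||D_i|_\infty\big\|_p\le4c_{ni}B.
$$

Take $t\in\mathcal T$ and $u=q/t$, so that $u\ge r\ge2$. Since $|D_i|_u\le|D_i|_q^t|D_i|_\infty^{1-t}$, Hölder's inequality yields

$$
\big\||D_i|_u\big\|_r\le4c_{ni}(N^{1/q}\phi_L)^tB^{1-t}.
$$

If $L<L^*$, the $D_i$ are martingale differences along each residue class modulo $\max(L,1)$. Apply (15) to each class and sum by the Cauchy–Schwarz inequality. If $L=L^*$, use the triangle and Cauchy–Schwarz inequalities together with $n<2L$. In either case,

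$$
\Big\|\big|(\nu_n^Lg_l)_{l\le N}\big|_{q/t}\Big\|_r\le K\bar c_n\sqrt{L+1}\;t^{-1/2}(N^{1/q}\phi_L)^tB^{1-t}. \tag{17}
$$

Bound $|\cdot|_\infty$ by $|\cdot|_{q/t}$, take the infimum over $t$ for each $L$, and apply (16). This proves (8). If $q\ge r$, then $t=1$ is admissible, and for that choice the bound on $|D_i|_\infty$ is not used. $\square$

#### Proof of Theorem 1.

By rescaling, assume that $\Theta$ has diameter at most one.

*Step 1: Chaining.* For $k\ge0$, let $\Theta_k$ be a maximal $2^{-k}$-separated subset of $\Theta$. Let $\mathcal P_k$ consist of the functions $f_\theta-f_{\theta'}$ with $\theta,\theta'\in\Theta_k\cup\Theta_{k+1}$ and $|\theta-\theta'|\le3\cdot2^{-k}$. A volume comparison gives $\#\mathcal P_k\le K2^{ka}$. Link each parameter to its nearest points in $\Theta_M,\Theta_{M+1},\dots$. Continuity of the paths gives

$$
\Delta_n(2^{-M})\le3\sum_{k\ge M}\max_{g\in\mathcal P_k}|\nu_ng|.
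$$

Under part 1 of Assumption 2, take $h(x)=x$. Otherwise take $h$ from Lemma 1, with $p=q$ under part 2. Then $\mathcal T=(0,1]$ under part 2, and $\mathcal T$ contains a neighborhood of $\kappa$ under part 3. In all cases $h$ is concave and nondecreasing with $h(0)=0$. In particular it is subadditive, and $h(Cx)\le Ch(x)$ for $C\ge1$.

If the elements of $\mathcal P_k$ have mixingale bounds $c_{ni}\phi_{m,k}$, nonincreasing in $m$, then Lemma 1 with $B=(3\cdot2^{-k})^\lambda$ gives

$$
\|\Delta_n(2^{-M})\|_r\le K\bar c_n\sum_{m=0}^n\frac1{\sqrt{m+1}}\sum_{k\ge M}2^{-k\lambda}h\big(2^{k(\lambda+a/q)}\phi_{m,k}\big). \tag{18}
$$

By Assumption 1 we may take $\phi_{m,k}=3^\mu2^{-k\mu}\psi_m$. The inner sum is then at most $KS_M(\psi_m)$, where

$$
S_M(x)=\sum_{k\ge M}2^{-k\lambda}h(2^{k\lambda/\kappa}x).
$$

*Step 2: Summing over the chain.* We claim that

$$
S_0(x)\le\begin{cases}Kx&\text{if }\kappa>1,\\ Kx\log(e/x)&\text{if }\kappa=1\text{ and }x\le1,\\ Kx^\kappa&\text{if }\kappa<1.\end{cases} \tag{19}
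$$

For $\kappa>1$, use $h(x)\le x$ and sum a geometric series. For $\kappa\le1$ and $x>0$, put $z_k=2^{k\lambda}x^\kappa$. For every $t\in\mathcal T$, the $k$th term is at most

$$
t^{-1/2}x^\kappa z_k^{t/\kappa-1}.
$$

For the terms with $z_k>1$, use a fixed $t<\kappa$; they sum to at most $Kx^\kappa$. If $\kappa<1$, use a fixed $t>\kappa$ for the terms with $z_k\le1$, with the same result. If $\kappa=1$, use $t=1$ for those terms. There are at most $K\log(e/x)$ of them, and each is at most $x$. This proves (19).

Unless $\lambda=\mu=1$ and $q=a$, we have shown that $S_0\le K\omega$. Then (18) with $M=0$ gives (9). Under (10), dominated convergence gives $\sum_{m\ge0}(m+1)^{-1/2}S_M(\psi_m)\to0$ as $M\to\infty$, which is the second assertion.

*Step 3: The case $\lambda=\mu=1$, $q=a$.* Here part 2 of Assumption 2 holds, so $a\ge2$. We obtain the smaller logarithm from a limiting Sobolev inequality of the type due to Brezis and Wainger (1980).

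We first reduce to a cube. By continuity, (1) and Assumption 1 extend to the closure of $\Theta$. Whitney's extension operator (Stein 1970, Chapter VI, Section 2.2) extends real Lipschitz functions from this compact set to $\mathbb R^a$ and multiplies Lipschitz constants by at most $K$. Its value at each point is a fixed finite convex combination of values on the set. Composing with linear functionals of norm one shows that the same Lipschitz bound holds for maps into any normed space.

Fix $\theta_0\in\Theta$. Apply the operator to $\theta\mapsto f_\theta(x)$, and to the two $L^q$-valued maps obtained by putting $g=f_\theta-f_{\theta_0}$ inside the norms in (4). Since the operator commutes with conditional expectation, the extended class satisfies our assumptions with $b$ and $c_{ni}$ multiplied by $K$. We may therefore take $\Theta=[0,1]^a$.

Let $\Phi$ be Lipschitz on $[0,1]^a$, and let $\Phi_Q$ be its average on a subcube $Q$. By Gilbarg and Trudinger (1983, Lemma 7.16), for almost every $\theta\in Q$,

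$$
|\Phi(\theta)-\Phi_Q|\le K\int_Q|\theta-y|^{1-a}|\nabla\Phi(y)|\,dy.
$$

Let $0<\sigma\le\delta\le1$. Any two points within distance $\delta$ lie in a subcube of side $\delta$. Split the integral at $|\theta-y|=\sqrt a\,\sigma$ and apply Hölder's inequality to each part. By continuity of $\Phi$,

$$
\sup_{|\theta-\theta'|\le\delta}|\Phi(\theta)-\Phi(\theta')|\le K\Big(\sqrt\sigma\,|\nabla\Phi|_{L^{2a}}+\log^{1-1/a}(\delta/\sigma)\,|\nabla\Phi|_{L^a}\Big), \tag{20}
$$

where the norms are with respect to Lebesgue measure on the cube.

Take a dyadic grid of mesh $d$. For each of its $N\le Kd^{-a}$ edges $e=(\theta,\theta')$, put $g_e=(f_\theta-f_{\theta'})/d$. These functions satisfy the hypotheses of Lemma 1 with $\phi_m=\psi_m$ and $B=1$.

Let $\Phi$ be the piecewise multilinear interpolant of $\theta\mapsto\nu_n^Lf_\theta$ on the grid. In each cell, each partial derivative of $\Phi$ is a convex combination of the values $\pm\nu_n^Lg_e$ on the edges of that cell. Hence $|\nabla\Phi|_{L^u}\le Kd^{a/u}|(\nu_n^Lg_e)_e|_u$ for $u=a$ and $u=2a$. By (17) with $t=1$ and $t=1/2$,

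$$
\big\||\nabla\Phi|_{L^a}\big\|_q\le K\bar c_n\sqrt{L+1}\,\psi_L,\qquad \big\||\nabla\Phi|_{L^{2a}}\big\|_q\le K\bar c_n\sqrt{(L+1)\psi_L}.
$$

If $\psi_L=0$, then $\Phi$ is constant. Otherwise apply (20) with $\sigma=\min(\delta,\psi_L)$. Sum over $L$ and let $d\downarrow0$. Monotone convergence and continuity of the paths give

$$
\|\Delta_n(\delta)\|_q\le K\bar c_n\sum_{L\in\mathcal L_n}\sqrt{L+1}\,\omega_\delta(\psi_L),\qquad \omega_\delta(x)=\sqrt{x\min(x,\delta)}+x\log_+^{1-1/a}(\delta/x),
$$

with $\omega_\delta(0)=0$. We have $\omega_\delta\le2\omega$, and $\omega_\delta(x)\to0$ as $\delta\downarrow0$ for each $x$. Both assertions now follow from (16) and dominated convergence. $\square$

#### Proof of Corollary 1.

Take $c_{ni}=C\|b(X_{ni})\|_s^\gamma$, adding $\|b(X_{ni})\|_q$ if $q\mu\le a$. Then $\limsup\bar c_n<\infty$, and Theorem 1 gives

$$
\lim_{d\downarrow0}\limsup_n\|\Delta_n(d)\|_q=0. \tag{21}
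$$

Since $\omega(x)\ge x$, Lemma 1 with $N=1$ and $h(x)=x$ bounds $\limsup_n\|\nu_ng\|_q$ by a fixed multiple of $\rho(g)^\gamma$ for every difference $g$. Therefore

$$
\epsilon(\delta):=\sup_{\rho(f-f')<\delta}\ \limsup_n\|\nu_n(f-f')\|_q\to0\qquad\text{as }\delta\downarrow0. \tag{22}
$$

We finish with the comparison of pairs of Andrews and Pollard (1994). Partition $\Theta$ into $J$ cells of diameter at most $d$. For each ordered pair of cells containing some $(\theta,\theta')$ with $\rho(f_\theta-f_{\theta'})<\delta$, fix one such pair. The supremum in (2) is at most $2\Delta_n(d)$ plus the sum of $|\nu_n(f_\theta-f_{\theta'})|$ over the fixed pairs. The limit superior in (2) is thus at most

$$
2\limsup_n\|\Delta_n(d)\|_q+J^2\epsilon(\delta).
$$

Let $\delta\downarrow0$ and then $d\downarrow0$. $\square$

#### Proof of Theorem 2.

*Step 1: Radial profiles.* For $0\le x\le1$ we construct a function

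$$
H_x(z)=\int_{|z|}^\infty\chi_x(v)\,dv,\qquad z\in\mathbb R^a,
$$

where $0\le\chi_x(v)\le v^{\lambda-1}1\{v\le1\}$ and $\chi_x$ is nondecreasing in $x$. Any such function satisfies $H_x\le1/\lambda$ and $|H_x(z)-H_x(z')|\le|z-z'|^\lambda/\lambda$. We require in addition, with norms on $\mathbb R^a$,

$$
H_x(0)\ge\omega(x),\qquad |H_x|_{L^q}\le Kx,\qquad |H_x(\cdot+z)-H_x|_{L^q}\le Kx|z|^\mu. \tag{23}
$$

Put $\chi_0=0$. For $x>0$, define $\chi_x$ on $(0,1]$ as follows.

If $q\mu>a$, take $\chi_x=x$. Then $H_x(z)=x(1-|z|)_+$, and (23) is immediate because $\mu\le1$.

If $q\mu<a$, take $\chi_x(v)=v^{\lambda-1}1\{v\le d\}$ with $d=x^{\kappa/\lambda}$. Then $H_x(z)=(d^\lambda-|z|^\lambda)_+/\lambda$. The difference $H_x(\cdot+z)-H_x$ vanishes outside two balls of radius $d$, and is bounded in absolute value by $\min(|z|,d)^\lambda/\lambda\le|z|^\mu d^{\lambda-\mu}/\lambda$. Since $d^\lambda=x^\kappa$ and $d^{\lambda+a/q}\le d^{\lambda-\mu+a/q}=x$, (23) follows.

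If $q\mu=a$, take $\chi_x(v)=\min(v^{\lambda-1},y/v)$, where $y=x$ for $\mu<1$ and $y=x\log^{-1/q}(e/x)$ for $\mu=1$. Then $H_x(0)=y\log(e/y)/\lambda$ and $H_x(z)\le y\log_+(1/|z|)$, which give the first two bounds. For the third there are two cases.

- If $\mu<1$, then $|H_x(w+z)-H_x(w)|\le x\,\big|\log|w+z|-\log|w|\big|$. The right side is in $L^q(dw)$ because $q>a$. By scaling, its norm is $Kx|z|^{a/q}=Kx|z|^\mu$.
- If $\mu=1$, then $\lambda=1$ and $q=a$, and
$$\int|\nabla H_x|^q=K\int_0^1\min(1,y/v)^av^{a-1}\,dv\le Ky^a\log(e/y)\le Kx^a,$$
since $\log(e/y)\le2\log(e/x)$. Now use $|H_x(\cdot+z)-H_x|_{L^q}\le|z|\,|\nabla H_x|_{L^q}$.

*Step 2: A process adapted to one sample size.* Fix $n$. For $L\in\mathcal L_n$ with successor $L^+$, put $R_L=H_{\psi_L}-H_{\psi_{L^+}}$, and put $R_{L^*}=H_{\psi_{L^*}}$. Each $R_L$ is nonnegative and nonincreasing in $|z|$. Hence, for $\ell\in\mathcal L_n$,

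$$
\sum_{L\ge\ell}R_L=H_{\psi_\ell},\qquad \sum_{L\ge\ell}|R_L(z)-R_L(z')|=|H_{\psi_\ell}(z)-H_{\psi_\ell}(z')|. \tag{24}
$$

For $i\in\mathbb Z$, take mutually independent variables $\varepsilon_i\sim N(0,1)$, $U_i'$ uniform on $[0,1]^a$, and $I_i$ Bernoulli with mean $1/(2n)$. Let $U_i=U_j'$, where $j$ is the last time not after $i$ with $I_j=1$. Define

$$
Z_{Li}=\operatorname{sign}(\varepsilon_{i-L}+\dots+\varepsilon_i),\qquad G_i^{(n)}(\theta)=\sum_{L\in\mathcal L_n}Z_{Li}R_L(\theta-U_i).
$$

By (24), $G_i^{(n)}$ is bounded by $1/\lambda$ and is Lipschitz of order $\lambda$ with constant $1/\lambda$. Changing the sign of every $\varepsilon_i$ shows that the process $G^{(n)}$ has a symmetric law.

Use the filtration generated by the innovations $(\varepsilon_i,U_i',I_i)$. If $L<m$, then $Z_{Li}$ is centered and independent of the $\sigma$-field generated by $U_i$ and the innovations up to time $i-m$. Only terms with $L\ge m$ therefore contribute to $E_{i-m}G_i^{(n)}(\theta)$. Since $U_i$ is uniform on $[0,1]^a$ and $\psi$ is nonincreasing, (23) and (24) give

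$$
\|E_{i-m}G_i^{(n)}(\theta)\|_q\le K\psi_m,\qquad \big\|E_{i-m}\big(G_i^{(n)}(\theta)-G_i^{(n)}(\theta')\big)\big\|_q\le K\psi_m|\theta-\theta'|^\mu. \tag{25}
$$

*Step 3: Its oscillation.* Put

$$
T=\frac1{\sqrt n}\sum_{i=1}^n\sum_LZ_{Li}R_L(0),\qquad A=\sum_L\sqrt{L+1}\,R_L(0).
$$

Consecutive elements of $\mathcal L_n$ satisfy $(L+1)/(L^++1)\le2/3$. Summation by parts, (23) and (16) give

$$
A\ge\big(1-\sqrt{2/3}\big)\sum_L\sqrt{L+1}\,H_{\psi_L}(0)\ge\Lambda_n/6.
$$

For $1\le i\le n$ we have $E\big(Z_{Li}\sum_{j=1-n}^n\varepsilon_j\big)=\sqrt{2(L+1)/\pi}$. The Cauchy–Schwarz inequality therefore gives $\|T\|_2\ge A/\sqrt\pi$. Along each residue class modulo $L+1$, the $Z_{Li}$ are independent symmetric signs. Hence $\|\sum_{i=1}^nZ_{Li}\|_4\le3^{1/4}\sqrt{(L+1)n}$, and so $\|T\|_4\le3^{1/4}A$. The Paley–Zygmund inequality applied to $T^2$ now gives $P(|T|\ge\Lambda_n/K)\ge1/K$.

The event $I_2=\dots=I_n=0$ has probability at least $1/2$ and is independent of $T$. On this event, $n^{-1/2}\sum_{i=1}^nG_i^{(n)}(\theta)$ equals $T$ at $\theta=U_1$ and vanishes at $\theta=(2,\dots,2)$. Writing $\operatorname{osc}(x)=\sup_{\theta,\theta'}|x(\theta)-x(\theta')|$, we obtain

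$$
P\Big(\operatorname{osc}\Big(n^{-1/2}\sum_{i=1}^nG_i^{(n)}\Big)\ge\Lambda_n/K\Big)\ge1/K. \tag{26}
$$

*Step 4: Independent noise.* To obtain mixingale bounds in Hansen's form, we add noise whose increments are bounded below in $L^2$. Let

$$
W_i(\theta)=\xi_i+\sum_{j=1}^a\sum_k2^{-k\lambda}\cos(2^k\theta_j+V_{ijk}).
$$

Here $k$ runs over $0,1,2,\dots$ if $\lambda<1$, and only $k=0$ is used if $\lambda=1$. The $\xi_i$ are symmetric signs, the $V_{ijk}$ are uniform on $[0,2\pi]$, and all are independent.

The function $W_i$ is bounded by $K$. It is Lipschitz of order $\lambda$ with constant $K$, because $\sum_k2^{-k\lambda}\min(2,2^kv)\le Kv^\lambda$. Also,

$$
\|W_i(\theta)-W_i(\theta')\|_2^2=\sum_{j,k}4^{-k\lambda}\big(1-\cos(2^k(\theta_j-\theta_j'))\big)\ge|\theta-\theta'|^{2\lambda}/K.
$$

To see the last inequality, choose $j$ to maximize $v=|\theta_j-\theta_j'|\le2$. If $\lambda<1$, keep the term with $1<2^kv\le2$. If $\lambda=1$, use $1-\cos v\ge v^2/K$.

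The term $\xi_i$ shows that the left side of (27) below is at least $|a_1|$. The triangle inequality and the preceding display then give

$$
\big\|a_1W_i(\theta)+a_2\big(W_i(\theta')-W_i(\theta)\big)\big\|_2\ge\big(|a_1|+|a_2||\theta-\theta'|^\lambda\big)/K. \tag{27}
$$

*Step 5: Assembly.* Take $W,G^{(1)},G^{(2)},\dots$ independent, with the filtration generated by all their innovations. Set

$$
X_i=c_1\Big(W_i+c_2\sum_{n\ge1}w_nG_i^{(n)}\Big),\qquad f_\theta(x)=x(\theta),
$$

where $0<c_2\le1$. This is a centered, adapted, time-invariant function of an i.i.d. sequence, so it is stationary and ergodic. Choose $c_1>0$, depending only on $a$ and $\lambda$, so that $X_i$ always lies in the set of functions bounded by $1/2$ and Lipschitz of order $\lambda$ with constant one. With this set as state space, $b=1$.

The second inequality in (4) is trivial by adaptedness. For the first, let $g=f_\theta-f_{\theta'}$. Since $|g|\le\min(1,|\theta-\theta'|^\lambda)$, (27) and independence give

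$$
|\theta-\theta'|^\mu/K\le\|g(X_i)\|_s^{\mu/\lambda}\le|\theta-\theta'|^\mu.
$$

For $m=0$, we have $\|g(X_i)\|_q\le\|g(X_i)\|_s\le\|g(X_i)\|_s^{\mu/\lambda}$. For $m\ge1$, (25) gives $\|E_{i-m}g(X_i)\|_q\le Kc_2\psi_m|\theta-\theta'|^\mu$. For sufficiently small $c_2$, depending only on $a,q,\lambda,\mu$, the function $g$ thus has mixingale bounds $\|g(X_i)\|_s^{\mu/\lambda}\psi_m$. Assumption 1 follows with $c_{ni}=1$.

If $\mu=\lambda$, write a linear combination as $g=a_1f_\theta+a_2(f_{\theta'}-f_\theta)$. For $m\ge1$, (25) and (27) give $\|E_{i-m}g(X_i)\|_q\le Kc_2\psi_m\|g(X_i)\|_s$, and the case $m=0$ is trivial. A small $c_2$ again suffices.

Finally, write $\nu_nf_\theta=\Phi_1(\theta)+\Phi_2(\theta)$, where $\Phi_1$ is the contribution of $G^{(n)}$. Then $\Phi_1$ is symmetric and independent of $\Phi_2$, and

$$
2\operatorname{osc}(\Phi_1)\le\operatorname{osc}(\Phi_1+\Phi_2)+\operatorname{osc}(-\Phi_1+\Phi_2).
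$$

Hence $P(\operatorname{osc}(\Phi_1)\ge v)\le2P(\Delta_n\ge v)$ for every $v$, and (26) gives (11). $\square$

#### Proof of Proposition 1.

Let $\Theta=[0,2]^a$ and $f_\theta(x)=x(\theta)$, and let $b(x)$ be the order-$\lambda$ Lipschitz constant of $x$. Define $d_n$ by $d_n^\lambda=n^{1/2-1/p}$, so that $d_n\to0$. Take independent variables $U_{ni}$, uniform on $[0,1]^a$, and $\zeta_{ni}$, equal to $\pm1$ with probability $1/(2n)$ each and to zero otherwise. Put

$$
X_{ni}(\theta)=\zeta_{ni}\sqrt n\,d_n^{-\lambda}\big(d_n^\lambda-|\theta-U_{ni}|^\lambda\big)_+ .
$$

Then $\|b(X_{ni})\|_p\le1$. By (23) with $x=d_n^{\lambda/\kappa}$,

$$
\|X_{ni}(\theta)-X_{ni}(\theta')\|_q\le Kn^{1/2-1/q}d_n^{\lambda/\kappa-\lambda}|\theta-\theta'|^\mu.
$$

The total power of $n$ here is $\{1/2-\kappa/q-(1-\kappa)/p\}/\kappa\le0$, so Assumption 1 holds as claimed for the natural filtration. With probability tending to $1/e$, exactly one $\zeta_{ni}$ is nonzero, and then $\Delta_n(d_n)\ge1$. $\square$

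#### Proof of Theorem 5.

In this proof $K$ may also depend on the bounds in Assumption 3 and on the sums in (14). Let $g=f_\theta-f_{\theta'}$ and $g_i=g(X_{ni})$, so that $\|g_i\|_s\le K|\theta-\theta'|^\lambda\le K$. Put $l=\lfloor m/2\rfloor$ and $\kappa_0=\lambda q/(\lambda q+a)$.

Approximating $g_i$ by its conditional expectation given $\{Y_{nj}:|j-i|\le l\}$ and applying (12) and (13) gives

$$
\|E_{i-m}g_i-Eg_i\|_q\le2\eta_l+6\alpha_l^{1/q-1/s}\|g_i\|_s.
$$

The approximation with window $m$ is $\mathcal F_{n,i+m}$-measurable, so $\|g_i-E_{i+m}g_i\|_q\le4\eta_m$. Hence (18) applies with $p=q=r$, $c_{ni}=K$ and

$$
\phi_{m,k}=\eta_l+2^{-k\lambda}\alpha_l^{1/q-1/s}.
$$

By subadditivity of $h$, the two terms may be treated separately. Apply (19) with $\mu=0$ to the first and with $\mu=\lambda$ to the second. The inner sum in (18), taken over $k\ge0$, is then at most

$$
K\big(\eta_l^{\kappa_0}+\alpha_l^{\tau(1/q-1/s)}\big).
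$$

Condition (14) and dominated convergence give (21).

Both norms in (4) are also at most $2\|g_i\|_s$. Since $\min(x,y)\le x^{\kappa_0}y^{1-\kappa_0}$ and $\|g_i\|_s\le K$, the function $g$ has mixingale bounds

$$
K\|g_i\|_s^{1-\kappa_0}\big(\eta_l^{\kappa_0}+\alpha_l^{1/q-1/s}\big).
$$

Lemma 1 with $N=1$, the bound $\|g_i\|_s\le K$, and Jensen's inequality give

$$
\limsup_n\|\nu_ng\|_q\le K\rho_s(g,1)^{(1-\kappa_0)/2}.
$$

This implies (22), and the comparison of pairs in the proof of Corollary 1 gives Condition 1.

For the last assertion, let $\Theta=[0,2]^a$, $f_\theta(x)=x(\theta)$ and $d_n^\lambda=n^{-1/2}$. Let $\zeta$ be a symmetric sign independent of $U$, which is uniform on $[0,1]^a$. Put

$$
Y_{n1}(\theta)=\zeta\,(d_n^\lambda-|\theta-U|^\lambda)_+,
$$

let the other $Y_{ni}$ be constant, and set $X_{ni}=Y_{n1}$ for $1\le i\le n$. We may take $b=1$. The left side of (13) vanishes for $m\ge n$. For $m<n$ it is at most

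$$
Kd_n^{\lambda+a/q}=Kn^{-1/(2\kappa_0)}\le K(m+1)^{-1/(2\kappa_0)}.
$$

Yet $\Delta_n(d_n)\ge1$ for every $n$, so Condition 1 fails. $\square$

## References

[1] Andrews, D.W.K. (1988) Laws of large numbers for dependent non-identically distributed random variables. *Econometric Theory* 4, 458–467.

[2] Andrews, D.W.K. and D. Pollard (1994) An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review* 62, 119–132.

[3] Ben Hariz, S. (2005) Uniform CLT for empirical process. *Stochastic Processes and their Applications* 115, 339–358.

[4] Brezis, H. and S. Wainger (1980) A note on limiting cases of Sobolev embeddings and convolution inequalities. *Communications in Partial Differential Equations* 5, 773–789.

[5] Cuny, C. (2017) Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Annals of Probability* 45, 1578–1611.

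[6] Dedecker, J. (2015) On the optimality of McLeish's conditions for the central limit theorem. *Comptes Rendus Mathématique* 353, 557–561.

[7] Dedecker, J., M. Kroll, F. Merlevède and M. Wendler (2026) The empirical process of strongly mixing data. arXiv:2612.26461.

[8] Doukhan, P., P. Massart and E. Rio (1995) Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré B* 31, 393–427.

[9] Gilbarg, D. and N.S. Trudinger (1983) *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Berlin: Springer.

[10] Hagemann, A. (2014) Stochastic equicontinuity in nonlinear time series models. *Econometrics Journal* 17, 188–196.

[11] Hansen, B.E. (1996) Stochastic equicontinuity for unbounded dependent heterogeneous arrays. *Econometric Theory* 12, 347–359.

[12] Jain, N.C. and M.B. Marcus (1975) Central limit theorems for $C(S)$-valued random variables. *Journal of Functional Analysis* 19, 216–231.

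[13] Maxwell, M. and M. Woodroofe (2000) Central limit theorems for additive functionals of Markov chains. *Annals of Probability* 28, 713–724.

[14] McLeish, D.L. (1975) A maximal inequality and dependent strong laws. *Annals of Probability* 3, 829–839.

[15] Nishiyama, Y. (2000) Weak convergence of some classes of martingales with jumps. *Annals of Probability* 28, 685–712.

[16] Peligrad, M. and S. Utev (2005) A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability* 33, 798–815.

[17] Peligrad, M., S. Utev and W.B. Wu (2007) A maximal $L_p$-inequality for stationary sequences and its applications. *Proceedings of the American Mathematical Society* 135, 541–550.

[18] Phandoidaen, N. and S. Richter (2022) Empirical process theory for locally stationary processes. *Bernoulli* 28, 453–480.

[19] Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

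[20] Scholze, F.A. and A. Steland (2025) On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

[21] Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton University Press.

[22] Zhang, D. and W.B. Wu (2017) Gaussian approximation for high dimensional time series. *Annals of Statistics* 45, 1895–1919.
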